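# On the Complexity of Stationarity under Relative Weak Convexity: Lower Bounds for Every Lipschitz Mirror Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Mirror Descent (SMD) reduces the Bregman stationarity measure of a relatively weakly convex function at a dimension-free rate, whatever the mirror map. We ask whether some mirror map gives a comparable guarantee in the classical sense, namely a point close to one with a small subgradient. We prove lower bounds that hold for all randomized first-order methods and all 1-strongly convex mirror maps with gradient bounded by $\Lambda$.

On the $\ell_1$ ball and on the simplex in $\mathbb R^n$, constant accuracy on relatively weakly convex $O(\Lambda)$-Lipschitz functions requires $\Omega\big(n^{1/3}\Lambda^{-8/3}\log^{-4/3}n\big)$ exact queries. In contrast, weak convexity with respect to the $\ell_1$ norm itself costs only a factor $\log n$.

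In an infinite-dimensional Banach space, accuracy $\epsilon\le c/\Lambda$ over all finite-dimensional feasible sets in the unit ball requires $(c/(\Lambda\epsilon))^{q+2}$ stochastic queries. Here $q$ is conjugate to the supremum of the Rademacher types of the space. The best mirror map matches this order in $L_p$ and in the Schatten classes for $1<p\le2$.

## 1 Introduction

We consider the problem

$$\min_{x\in X} f(x), \tag{1.1}$$

where $X$ is a compact convex subset of a finite-dimensional normed space and $f$ is accessed through a stochastic first-order oracle. Let $\omega$ be a mirror map, that is, a continuously differentiable function that is 1-strongly convex in the given norm. Following Zhang and He (2018), $f$ is *$\rho$-relatively weakly convex* if $f+\rho\omega$ is convex.

Zhang and He proved that SMD with mirror map $\omega$ brings their *Bregman stationarity* measure below $\epsilon^2$ in $O(\epsilon^{-4})$ steps, with no dependence on the dimension. They converted this into a subgradient bound at a nearby point, at the price of the Lipschitz constant of $\nabla\omega$. They also suggested that the $\ell_1$ setup could give stronger guarantees than the Euclidean one.

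In that setup, however, the Lipschitz constant of $\nabla\omega$ is at least of order $n$. The loss might come from the analysis, from SMD, or from the usual choices of $\omega$. In convex optimization a suitable mirror map reduces the dimension dependence to $\log n$. This raises the question:

> *Is there a mirror map for which relatively weakly convex functions can be brought to classical near-stationarity at an almost dimension-free cost?*

We show that in $\ell_1$ geometry the answer is no for every mirror map of moderate Lipschitz constant. We also determine what the best mirror map achieves in many other geometries.

### 1.1 Related Works

**Upper bounds.** Davis and Grimmer (2019) and Davis and Drusvyatskiy (2019) established the rate $\epsilon^{-4}$ for Euclidean weakly convex problems. Bregman versions are due to Zhang and He (2018), Davis, Drusvyatskiy and MacPhee (2018), Fatkhullin and He (2024), and Jiang, Bi and Zhang (2026). Their stationarity measures depend on the mirror map.

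**Bregman versus classical stationarity.** The closest works are those of Chen, Li and So (2024) and J. Zhang (2024). The first shows that Bregman proximal methods can stall near nonstationary points when $\nabla\omega$ diverges at the boundary. The second quantifies the mismatch between the two kinds of measures, notably for polynomial kernels. Both results concern particular kernels and particular methods.

**Lower bounds.** In Euclidean space, $\epsilon^{-4}$ is optimal for stochastic oracles (Arjevani et al., 2023, building on Carmon et al., 2020). It remains optimal for exact oracles on nonsmooth weakly convex functions (Li and Pan, 2026). Dragomir et al. (2022) prove a convex Bregman lower bound in which the adversary builds the kernel. In our setting the user picks the kernel first. This resembles the viewpoint of Srebro, Sridharan and Tewari (2011), who show that in online convex optimization some mirror map is always nearly optimal. Table 1 summarizes the comparison.

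**Table 1: Summary of results**

| Work | Mirror map | Criterion | Methods | Result |
|---|---|---|---|---|
| Zhang–He | any | Bregman | SMD | $O(\epsilon^{-4})$ |
| Arjevani et al.; Li–Pan | Euclidean | classical | general | $\Omega(\epsilon^{-4})$ |
| Chen–Li–So | singular at the boundary | classical | Bregman proximal | arbitrarily long stalls |
| Theorem 3.2 | any $\Lambda$-Lipschitz, in $\ell_1^n$ | classical | all | $\widetilde\Omega(n^{1/3}\Lambda^{-8/3})$ |
| Theorem 4.1 | any $\Lambda$-Lipschitz, in a Banach space | classical | all | $(c/(\Lambda\epsilon))^{q+2}$ |

### 1.2 Contribution

The main result, Theorem 3.1, is a lower bound for an arbitrary $\Lambda$-Lipschitz mirror map on any set that contains a high-dimensional $\ell_p$ cube. It has three consequences.

First, on the $\ell_1$ ball and the simplex, no mirror map with $\Lambda=n^{o(1)}$ permits constant accuracy in fewer than $n^{1/3-o(1)}$ exact queries (Theorem 3.2).

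Second, each of these mirror maps has points that are almost Bregman stationary and yet far from every approximately stationary point (Corollary 3.1). No boundary singularity is needed.

Third, the Rademacher type of the space bounds the achievable exponent from below (Theorem 4.1). The Euclidean exponent 4 is possible only if the space has type $p$ for every $p<2$. A restarted SMD shows that the bound is sharp for $L_p$ and the Schatten classes, and sharp in the exponent for Banach lattices of cotype 2 and nontrivial type.

The difficulty is that an arbitrary $\omega$ may have very little curvature exactly where a hard instance needs it. We restrict $\omega$ to a random slice on which it is almost invariant under signed permutations. We then freeze some coordinates and use them as references. They force a uniform pattern on the gradient of $\omega$ at every point of the slice. The hard function has the form $g-\omega$, where $g$ is convex and hides a chain, and this pattern carries a signal along the chain.

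Several ingredients are borrowed. Finding symmetric subspaces by concentration is a classical technique of Banach space theory (Maurey, 1979; Amir and Milman, 1980). Lemma 2.2 is a quantitative form of the Schur–Ostrowski criterion. Zero-chains and their Bernoulli masking come from Carmon et al. (2020) and Arjevani et al. (2023). Hiding directions in random sign blocks appears in Diakonikolas and Guzmán (2020).

### 1.3 Paper Organization

Section 2 gives the definitions and two structural lemmas on mirror maps. Section 3 states and proves the lower bounds. Section 4 extends them to Banach spaces and gives upper bounds. Throughout, $c$ and $C$ denote positive absolute constants, which we have not optimized.

## 2 Mirror Maps and Stationarity

### 2.1 Relatively Weakly Convex Functions

Write $D_\omega(y,x)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle$.

**Definition 2.1** (Lipschitz mirror map). Let $\Lambda\ge1$. A continuously differentiable function $\omega$ on a convex set $X$ is a *$\Lambda$-Lipschitz mirror map* if, for all $x,y\in X$,
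$$D_\omega(y,x)\ge\tfrac12\|y-x\|^2,\qquad \|\nabla\omega(x)\|_*\le\Lambda .$$

A function $f$ is *$(\rho,\omega)$-RWC* on $X$ if $f+\rho\omega$ is convex on $X$. Its subdifferential $\partial f(x)$ consists of all $v$ such that
$$f(y)\ge f(x)+\langle v,y-x\rangle-\rho D_\omega(y,x)\quad\text{for all }y\in X .$$
Thus $\partial f$ includes the normal cone of $X$. Subgradients matter only through their action on the span of $X-X$. By the Hahn–Banach theorem we may treat them as functionals on that span.

**Examples.** The standard $\ell_1$ mirror maps have $\Lambda=O(\log n)$. On the $\ell_1$ ball, take $\frac{e^2}{2(r-1)}\|x\|_r^2$ with $r=1+1/\ln n$ and $n\ge3$. On the simplex, take the shifted entropy
$$\omega_n(x)=2\sum_i (x_i+1/n)\ln(x_i+1/n).$$

**Remark 2.1.** The Lipschitz condition can be relaxed in two ways.

(a) If $\omega-\omega'$ is convex, every $(\rho,\omega')$-RWC function is $(\rho,\omega)$-RWC. Lower bounds therefore pass from $\omega'$ to $\omega$. For instance, they pass from $\omega_n$ to twice the Shannon entropy.

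(b) If $\omega$ has range $\Omega$ on the unit ball, then $4\omega(\cdot/2)$ is a $4\Omega$-Lipschitz mirror map on that ball. Our bounds thus apply, on the ball of radius $1/2$, to every mirror map of bounded range.

### 2.2 Stationarity Measures

Let $\tilde x=\operatorname{argmin}_{y\in X}\{f(y)+D_\omega(y,x)/\lambda\}$, where $\lambda<1/\rho$. The Bregman stationarity measure of Zhang and He is
$$\Delta_\lambda(x)=\lambda^{-2}\big(D_\omega(x,\tilde x)+D_\omega(\tilde x,x)\big).$$
The classical measure is the slope
$$|\nabla f|(x)=\limsup_{X\ni y\to x}\frac{(f(x)-f(y))_+}{\|x-y\|}.$$
For RWC functions the slope equals $\operatorname{dist}_{\|\cdot\|_*}(0,\partial f(x))$. Indeed, the convex function $f+\rho D_\omega(\cdot,x)$ has the same slope and the same subdifferential at $x$.

**Definition 2.2** (Near-stationarity). A point $x\in X$ is *$(\delta,\epsilon)$-nearly stationary* if some $\hat x\in X$ satisfies $\|x-\hat x\|\le\delta$ and $|\nabla f|(\hat x)\le\epsilon$.

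### 2.3 Almost Symmetric Slices

Let $1\le p\le2$ and $1/p+1/q=1$. For $a\in\mathbb R^k$ we use the normalized norm $|a|_p=(\frac1k\sum_i|a_i|^p)^{1/p}$, which is nondecreasing in $p$.

**Definition 2.3** (Cube). The set $X$ *contains an $\ell_p^n$-cube* if there is an affine map $W$ on $\mathbb R^n$ with $W([-1,1]^n)\subseteq X$ and
$$\tfrac12|z-z'|_p\le\|Wz-Wz'\|\le|z-z'|_p .$$

The unit $\ell_p^n$ ball contains such a cube, with $Wz=n^{-1/p}z$. The simplex in $\mathbb R^n$ contains an $\ell_1^{n'}$-cube with $n'=\lfloor n/2\rfloor$: send $z_i$ to the pair of coordinates $(1\pm z_i)/(2n')$, and set any remaining coordinate to zero. Both maps are isometries.

**Lemma 2.1** (Symmetrization). *Let $X$ contain an $\ell_p^n$-cube, let $\omega$ be a $\Lambda$-Lipschitz mirror map on $X$, and let $d$ be a positive integer. Suppose that*
$$n^{2/p-1}\ge C\Lambda^2d^3\ln(2\Lambda d)\ \text{ if }p<2,\qquad n\ge d\ \text{ if }p=2 .$$
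*Then there are an affine map $V$ with $V([-2,2]^d)\subseteq X$ and a continuously differentiable function $h$ on $[-2,2]^d$ such that:*

1. *$\frac18|a-a'|_p\le\|Va-Va'\|\le|a-a'|_p$;*
2. *$\omega\circ V-h$ is convex, and is zero if $p<2$;*
3. *$D_h(a',a)\ge\frac1{128}|a-a'|_p^2$ and $|d\,\nabla h(a)|_1\le\Lambda$;*
4. *$|h(\Sigma a)-h(a)|\le\eta:=10^{-8}/d$ for every $a$ and every signed permutation $\Sigma$.*

*Proof.* Give each $i\le n$ a label $(J_i,\zeta_i)\in\{1,\dots,d\}\times\{\pm1\}$. Put $(Ua)_i=\frac12\zeta_ia_{J_i}$ and $V=W\circ U$. Call the labels *balanced* if every value of $J$ occurs between $n/(2d)$ and $2n/d$ times. For balanced labels, $\frac14|a|_p\le|Ua|_p\le|a|_p$. This gives (1), and it gives (3) for the function $\omega\circ V$.

If $p=2$, take any balanced labels and $h(a)=|a|_2^2/128$. Since $D_{\omega\circ V}\ge D_h$, property (2) holds. Properties (3) and (4) are immediate.

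If $p<2$, draw the labels independently and uniformly, and put $h=\omega\circ V$. The law of $Ua$ is unchanged when $a$ is replaced by $\Sigma a$. Hence $\mathbb Eh(\Sigma a)=\mathbb Eh(a)$. Changing one label changes $h(a)$ by at most $2\Lambda n^{-1/p}$, so McDiarmid's inequality gives
$$\mathbb P\big(|h(a)-\mathbb Eh(a)|>\eta/4\big)\le2\exp\Big(-\frac{\eta^2n^{2/p-1}}{32\Lambda^2}\Big).$$

Let $K=\lceil\Lambda/\eta\rceil$. The grid $([-2,2]\cap K^{-1}\mathbb Z)^d$ is invariant under signed permutations and has $(4K+1)^d$ points. For $C$ large, with probability above $1/2$ the deviation is at most $\eta/4$ at every grid point. By Chernoff's bound the labels are unbalanced with probability at most $2de^{-n/(8d)}<1/2$. Fix balanced labels for which all the grid deviations are at most $\eta/4$.

We have $|h(a)-h(a')|\le\frac\Lambda2\|a-a'\|_\infty$, so rounding to the grid changes $h$ by at most $\eta/4$. Two roundings and two deviations give (4). ∎

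Now let $d=3m$. We freeze two thirds of the coordinates. For $z\in Q:=[-1,1]^m$, put
$$a(z)=(z,\ 0.02\cdot\mathbf 1_m,\ 2\cdot\mathbf 1_m),\qquad x(z)=Va(z),\qquad \bar h(z)=h(a(z)),$$
and let $\Theta(z)=d\,\nabla h(a(z))\in\mathbb R^d$.

**Lemma 2.2** (Gradient pattern). *For every $z\in Q$ there is a number $\theta\in[10^{-4},3\Lambda]$ such that, for all $i\le m$ and $w\in\{\pm1\}$:*

- *(a) $|\Theta_i|\le4\Lambda$;*
- *(b) if $wz_i\ge-0.01$, then $w\Theta_i\ge-1.01\,\theta$;*
- *(c) if $wz_i\ge0.03$, then $w\Theta_i\ge0.99\,\theta$.*

*Proof.* Write $a=a(z)$. By parts (3) and (4) of Lemma 2.1, every signed permutation satisfies
$$\tfrac1d\langle\Theta,a-\Sigma a\rangle\ge\tfrac1{128}|a-\Sigma a|_p^2-\eta. \tag{2.1}$$

Let $\theta$ be the mean of $\Theta_k$ over the second group of coordinates. Since $|\Theta|_1\le\Lambda$, both $\theta$ and the mean over the third group are at most $3\Lambda$. Let $\Sigma$ change all signs in the second group. Then $|a-\Sigma a|_p\ge0.04/3$, and (2.1) gives $\theta\ge0.04/384-75\eta\ge10^{-4}$.

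Next let $\Sigma$ replace $(a_i,a_k)$ by $(wa_k,wa_i)$, where $i\le m<k$. Then (2.1) gives
$$(w\Theta_i-\Theta_k)(wz_i-a_k)\ge-10^{-8}. \tag{2.2}$$

If $k$ is in the third group, the second factor is at most $-1$, so $w\Theta_i\le\Theta_k+10^{-8}$. Averaging over $k$ proves (a).

Now let $k$ be in the second group. If $wz_i\ge0.03$, then (2.2) gives $w\Theta_i\ge\Theta_k-10^{-6}$. If $wz_i\ge-0.01$, then (2.2) with $-w$ in place of $w$ gives $w\Theta_i\ge-\Theta_k-10^{-6}$. Averaging over $k$ and using $10^{-6}\le\theta/100$ proves (c) and (b). ∎

The number $\theta$ depends on $z$ but is common to all coordinates. Near zero, the force that $\omega$ can exert against a direction is at most about $\theta$. Away from zero, it pushes outward with force at least about $\theta$.

## 3 Lower Bounds for Every Lipschitz Mirror Map

### 3.1 Problem Setting and Assumptions

**Assumption 3.1.** An *instance with constant $L$* on a feasible set consists of:

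- (i) a function $f$ that is $(1,\omega)$-RWC and $L$-Lipschitz on that set;
- (ii) an oracle that, at a feasible point $x$, draws a fresh $\xi$ and returns $G(x,\xi)$ with $\mathbb EG(x,\xi)\in\partial f(x)$ and $\mathbb E\|G(x,\xi)\|_*^2\le L^2$.

The oracle is *exact* if it returns a deterministic subgradient together with the value $f(x)$.

An *algorithm* knows the feasible set and $\omega$. It makes $N$ adaptive queries and outputs a feasible point. It may use randomness and unlimited computation.

### 3.2 The Hard Instances

Fix a positive integer $T$, and set
$$A=4000\Lambda,\qquad \tau=\frac{10^{-4}}{4A},\qquad b=\big\lceil2\tau^{-2}\ln(32T^3)\big\rceil,\qquad m=Tb,\qquad d=3m .$$
Take $V$ and $h$ from Lemma 2.1. The feasible set is the polytope $Z=x(Q)$.

Split $\{1,\dots,m\}$ into blocks $B_1,\dots,B_T$ of size $b$. For hidden signs $w\in\{\pm1\}^m$, put
$$s_j(z)=\frac1b\sum_{i\in B_j}w_iz_i\quad(1\le j\le T),\qquad s_0=\tfrac12 .$$

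Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(u)=\min\{u_+,\frac12\}$. Define
$$\gamma_j(z)=\frac{Ab}{d}\,\chi\Big(\frac{s_{j-1}}4-\frac1{16}-s_j\Big),\qquad \phi_j(z)=\frac{Ab}{d}\,\chi(s_j-\tau),$$
and
$$g_w(z)=\frac{A}{2d}\|z\|_2^2+\sum_{j=1}^T\big(\gamma_j(z)-\phi_j(z)\big),\qquad f_w(x(z))=g_w(z)-\bar h(z). \tag{3.1}$$

The term $\phi_j$ cancels the curvature of the quadratic along the hidden direction of block $j$. The term $\gamma_j$ gives that block a push once block $j-1$ is aligned. The mirror map then completes the alignment.

To define the oracle, fix $\pi\in(0,1]$ and let $\xi$ be Bernoulli with mean $\pi$. For $0\le k\le T$, put
$$j_k(z)=1+\max\{i:1\le i\le k,\ |s_i(z)|>\tau\},$$
with the maximum of the empty set equal to $0$. With $j=j_k(z)$ and $\gamma_{T+1}=0$, let
$$G^k(z,\xi)=\frac Adz-\nabla\bar h(z)+\sum_{i<j}\nabla(\gamma_i-\phi_i)(z)+\frac\xi\pi\nabla\gamma_j(z). \tag{3.2}$$
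The oracle is $G^T$, read as a functional on the direction space of $Z$. When $\pi=1$, it also returns the value given by the corresponding sum.

### 3.3 Complexity Results

**Theorem 3.1** (Lower bound on cubes). *Let $X$ contain an $\ell_p^n$-cube, and let $\omega$ be any $\Lambda$-Lipschitz mirror map on $X$. Let $T$ be a positive integer such that*
$$n^{2/p-1}\ge C\Lambda^8T^3\ln^4(2\Lambda T)\ \text{ if }p<2,\qquad n\ge C\Lambda^2T\ln(2T)\ \text{ if }p=2 .$$
*Then there is a polytope $Z\subseteq X$ with the following property. For every algorithm making $N\le T^{1+2/q}/16$ queries, there is an instance on $Z$ with constant $10^5\Lambda$ on which, with probability at least $3/4$, the output is not*
$$\Big(\tfrac1{200},\ 10^{-6}(3T)^{-1/q}\Big)\text{-nearly stationary.}$$
*If $N\le T/16$, the oracle can be taken to be exact.*

For $p=1$ the accuracy does not depend on $T$. In the two standard cases we can also use the whole feasible set.

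**Theorem 3.2** (The $\ell_1$ setup). *Let $X$ be the unit $\ell_1$ ball or the simplex in $\mathbb R^n$, $n\ge2$, with the $\ell_1$ norm. Let $\omega$ be any $\Lambda$-Lipschitz mirror map on $X$, and let $N$ be a positive integer with*
$$N\le\frac{c\,n^{1/3}}{\Lambda^{8/3}\ln^{4/3}n}.$$
*For every algorithm making $N$ queries, there is an instance on $X$ with constant $10^5\Lambda$ and an exact oracle on which, with probability at least $3/4$, the output is not $(\frac1{200},10^{-6})$-nearly stationary.*

**Corollary 3.1** (Bregman stationarity is not a certificate). *Under the assumptions of Theorem 3.2, there are a $(1,\omega)$-RWC, $10^5\Lambda$-Lipschitz function on $X$ and a point $x\in X$ such that*
$$\Delta_{1/2}(x)\le C\Lambda^{3/2}N^{-1/2},$$
*although $x$ is not $(\frac1{200},10^{-6})$-nearly stationary.*

For polylogarithmic $\Lambda$, the bound on $\Delta_{1/2}(x)$ can be taken to be $n^{-1/6+o(1)}$.

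### 3.4 Complexity Analysis

Put $\lambda_{T+1}=0$ and, for $1\le j\le T$,
$$\lambda_j=\chi'\Big(\frac{s_{j-1}}4-\frac1{16}-s_j\Big),\qquad \sigma_j=\chi'(s_j-\tau)+\lambda_j-\frac{\lambda_{j+1}}4 .$$
Differentiating (3.1) gives, for $i\in B_j$,
$$e_i:=d\,\partial_i(g_w-\bar h)(z)=A(z_i-\sigma_jw_i)-\Theta_i. \tag{3.3}$$
If $\lambda_j>0$, then $s_j<3/16$. It follows that $-1/8\le\sigma_j\le11/16$ everywhere on $Q$. In particular, $|e_i|\le2A$ and $d\,|\partial_ig_w|\le2A$.

**Lemma 3.1** (Validity). *The function $g_w$ is convex. If $\pi\ge T^{-2/q}$, then $(f_w,G^T)$ is an instance on $Z$ with constant $20A$. Its oracle is exact if $\pi=1$.*

*Proof.* On each block,
$$\sum_{i\in B_j}z_i^2=\sum_{i\in B_j}(z_i-s_jw_i)^2+bs_j^2 .$$
The function $s^2/2-\chi(s-\tau)$ is convex because $\chi'$ is 1-Lipschitz, and each $\gamma_j$ is convex. Hence $g_w$ is convex. By Lemma 2.1(2), $f_w+\omega$ is convex. The bound $|e_i|\le2A$ and Lemma 2.1(1) give $\|\nabla f_w\|_*\le16A$.

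Let $j=j_T(z)$. Then $|s_i|\le\tau$ for all $i\ge j$. So $\phi_i$ and its gradient vanish at $z$ for $i\ge j$. Since $5\tau/4<1/16$, the same holds for $\gamma_i$ with $i>j$. Therefore
$$G^T=\nabla f_w+(\xi/\pi-1)\nabla\gamma_j .$$
This is unbiased, and it is exact when $\pi=1$.

The vector $d\,\nabla\gamma_j$ is supported on at most two blocks and has entries of size at most $A/2$. By Hölder's inequality and Lemma 2.1(1),
$$\|\nabla\gamma_j\|_*\le8\cdot\tfrac A2(2b/d)^{1/q}\le4AT^{-1/q}.$$
Since $\mathbb E(\xi/\pi-1)^2\le1/\pi$, we get $(\mathbb E\|G^T\|_*^2)^{1/2}\le16A+4A$. ∎

**Lemma 3.2** (Stationary points reveal the whole chain). *If $|\nabla f_w|(x(z))\le10^{-6}(3T)^{-1/q}$, then $s_j(z)>1/2$ for all $j=1,\dots,T$.*

*Proof.* Take $\theta$ from Lemma 2.2 and put $u=\theta/A$. Then $4\tau\le u\le0.00075$.

*Step 1: the residual is small on every block.* Fix $j$. Let $y_i=-\operatorname{sign}e_i$ on $B_j$ and $y_i=0$ elsewhere. If $z_i=\pm1$, then $e_i$ has the sign of $z_i$, by (3.3) and $|\sigma_j|\le11/16$. So $y$ is a feasible direction.

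The derivative along $y$ is $-\frac1d\sum_{i\in B_j}|e_i|$, and the image of $y$ has norm at most $(b/d)^{1/p}$. Since $d/b=3T$, the hypothesis gives
$$\frac1b\sum_{i\in B_j}|e_i|\le10^{-6}\le\frac\theta{100}. \tag{3.4}$$

*Step 2: the force of the mirror map.* Multiplying (3.3) by $w_i$ and averaging gives
$$A(s_j-\sigma_j)=\frac1b\sum_{i\in B_j}w_i(\Theta_i+e_i). \tag{3.5}$$
Call $i$ *good* if $|e_i|\le4\Lambda$. For good $i$, equation (3.3) and Lemma 2.2(a) give $|w_iz_i-\sigma_j|\le0.002$. By (3.4), the other indices form a fraction at most $10^{-6}/(4\Lambda)$ of the block, and they satisfy $w_i\Theta_i\ge-4\Lambda$.

If $\sigma_j\ge-0.008$, Lemma 2.2(b) applies to the good indices. The mean of $w_i\Theta_i$ is then at least $-1.01\theta-10^{-6}$. If $\sigma_j\ge0.032$, Lemma 2.2(c) applies, and the mean is at least $0.99\theta-2\cdot10^{-6}$. Together with (3.4) and (3.5), this yields
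$$|s_j-\sigma_j|\le0.002, \tag{3.6}$$
$$\sigma_j\ge-0.008\ \Longrightarrow\ s_j-\sigma_j\ge-1.03\,u, \tag{3.7}$$
$$\sigma_j\ge0.032\ \Longrightarrow\ s_j-\sigma_j\ge0.96\,u. \tag{3.8}$$

On the other hand, $s-\chi'(s-\tau)\le\tau$ whenever $s\le1/2$. So the definition of $\sigma_j$ gives
$$s_j\le\tfrac12\ \Longrightarrow\ s_j-\sigma_j\le\frac u4-\lambda_j+\frac{\lambda_{j+1}}4. \tag{3.9}$$

*Step 3: backward induction.* We claim that $\lambda_j\le2u$ for all $j$. This holds for $j=T+1$. Suppose that $\lambda_{j+1}\le2u$ and $\lambda_j>0$. Then $s_j<3/16$ and $\sigma_j\ge-u/2\ge-0.008$. By (3.7) and (3.9),
$$\lambda_j\le1.03u+0.25u+0.5u\le2u .$$

*Step 4: forward induction.* Suppose that $s_{j-1}\ge1/2$, as is true for $j=1$. Since $\lambda_j\le2u\le0.0015$, the definition of $\lambda_j$ gives
$$s_j\ge\tfrac18-\tfrac1{16}-0.0015=0.061 .$$
By (3.6), $\sigma_j\ge0.032$. If $s_j\le1/2$, then (3.8), (3.9) and Step 3 give $0.96u\le0.75u$, which is false. Hence $s_j>1/2$. ∎

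**Lemma 3.3** (The chain stays hidden). *Let $w$ be uniformly random, and let an algorithm make $N\le T/(16\pi)$ queries, where $\pi\ge T^{-2/q}$. With probability at least $3/4$, its output $x(z)$ satisfies $|s_j(z)|\le\tau$ for every $j>T/2$.*

*Proof.* We use two properties of (3.2), both of which also hold for the returned values when $\pi=1$.

- The answer $G^k(z,\xi)$ depends only on the signs in the first $k+\xi$ blocks.
- If $|s_i(z)|\le\tau$ for all $i>k$, then $G^k(z,\xi)=G^T(z,\xi)$.

Let $k_t=\min\{T,\xi_1+\dots+\xi_t\}$. Consider an auxiliary run in which query $t$ is answered by $G^{k_{t-1}}$. Denote its queries by $z^1,\dots,z^N$ and its output by $z^{N+1}$.

Condition on all the $\xi_t$ and on the internal randomness of the algorithm. By the first property, $z^t$ depends only on the first $k_{t-1}$ blocks of $w$. For $i>k_{t-1}$, Hoeffding's inequality therefore gives
$$\mathbb P\big(|s_i(z^t)|>\tau\big)\le2e^{-b\tau^2/2}.$$
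Since $q\ge2$, we have $N+1\le2T^2$. By the choice of $b$, with probability at least $7/8$ none of these events occurs. In that case the second property shows, by induction on $t$, that the auxiliary run coincides with the real run.

Finally, $\mathbb Ek_N\le T/16$, so $k_N\le T/2$ with probability at least $7/8$. ∎

**Proof of Theorem 3.1.** We have $d=O(\Lambda^2T\ln 2T)$, so the assumption on $n$ implies the assumption of Lemma 2.1. Take $\pi=1$ if $N\le T/16$, and $\pi=T^{-2/q}$ otherwise. By Lemma 3.1, every $f_w$ is an instance with constant $20A\le10^5\Lambda$.

Suppose that the output $x(z)$ satisfies the conclusion of Lemma 3.3. Let $x(\hat z)$ be any point with slope at most $10^{-6}(3T)^{-1/q}$. By Lemma 3.2,
$$\|z-\hat z\|_1\ge b\cdot\frac T2\Big(\frac12-\tau\Big)\ge\frac m5 .$$
Hence
$$\|x(z)-x(\hat z)\|\ge\tfrac18|a(z)-a(\hat z)|_1\ge\tfrac1{120}.$$
The algorithm thus fails with probability at least $3/4$ for random $w$, and therefore also for some fixed $w$. ∎

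**Proof of Theorem 3.2.** Apply Theorem 3.1 with $p=1$, $T=16N$ and the cubes described after Definition 2.3. Its assumption holds when $c$ is small enough. It remains to extend the instances from $Z$ to $X$.

Write $x(z)=x(0)+\sum_iz_iv_i$ for $z\in\mathbb R^m$. By construction the $v_i$ have disjoint supports, and $\|v_i\|_1\ge1/(4d)$. Define
$$\|z\|_v=\sum_i\|v_i\|_1|z_i|,\qquad (Px)_i=\frac{\langle\operatorname{sign}v_i,\ x-x(0)\rangle}{\|v_i\|_1}.$$
Then $P(x(z))=z$ and $\|Px-Px'\|_v\le\|x-x'\|_1$. Let $[z]$ denote the coordinatewise clipping of $z$ to $Q$. The map $\Pi x=x([Px])$ is a 1-Lipschitz retraction onto $Z$.

The function $g_w$ is $8A$-Lipschitz on $Q$ for $\|\cdot\|_v$. For $z'\in Q$ we have $\|z-z'\|_v=\|z-[z]\|_v+\|[z]-z'\|_v$. Therefore
$$\bar g(z):=\min_{z'\in Q}\{g_w(z')+8A\|z-z'\|_v\}=g_w([z])+8A\|z-[z]\|_v .$$
This function is convex and $8A$-Lipschitz. One of its subgradients at $z$ has $i$-th entry $\partial_ig_w([z])$ if $|z_i|\le1$, and $8A\|v_i\|_1\operatorname{sign}z_i$ otherwise.

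For $x\in X$, set
$$\bar f(x)=\bar g(Px)+8A\|x-x(Px)\|_1-\omega(x).$$
Then $\bar f$ is $(1,\omega)$-RWC and Lipschitz with constant $25A=10^5\Lambda$. It equals $f_w$ on $Z$ by Lemma 2.1(2). Its value at $x$, and a subgradient of norm at most $25A$, can be computed from one exact query to $f_w$ at $\Pi x$.

Let $x\in X\setminus Z$. Along the segment from $x$ to $\Pi x$, the point $[Px]$ stays fixed. The two penalty terms decrease linearly to zero, and their sum is initially at least $8A\|x-\Pi x\|_1$. Hence $|\nabla\bar f|(x)\ge8A-\Lambda>1$. At points of $Z$, the slope of $\bar f$ on $X$ is at least the slope of $f_w$ on $Z$.

Consequently, if $x$ is $(\frac1{200},10^{-6})$-nearly stationary for $\bar f$, then so is $\Pi x$ for $f_w$. An algorithm on $X$ thus yields an algorithm on $Z$ with the same number of queries, and the proof of Theorem 3.1 applies to it. ∎

**Proof of Corollary 3.1.** Corollary 3.1 of Zhang and He (2018), with $\rho=1$ and no regularizer, shows that $N$ steps of SMD with stepsize $\beta/\sqrt N$ return a point $x_R$ with
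$$\mathbb E\Delta_{1/2}(x_R)\le\frac{2\,(f(x_0)-\min f+\beta^2L^2)}{\beta\sqrt N}.$$
Take $L=10^5\Lambda$ and $\beta=L^{-1/2}$. Since $f(x_0)-\min f\le2L$, the bound is at most $6L^{3/2}/\sqrt N$.

Apply Theorem 3.2 to this algorithm. With probability at least $1/2$ we have $\Delta_{1/2}(x_R)\le12L^{3/2}/\sqrt N$. With probability at least $3/4$ the point $x_R$ is not nearly stationary. These two events intersect. ∎

## 4 Extension to Banach Spaces

Let $E$ be an infinite-dimensional real Banach space, and let $\omega$ be a Lipschitz mirror map on its unit ball $B$. Define $\mathsf N_\omega(\epsilon)$ as the least $N$ with the following property. For every finite-dimensional compact convex set $X\subseteq B$, some algorithm with $N$ queries finds an $(\epsilon,\epsilon)$-nearly stationary point of every instance on $X$ with constant 1, with probability at least $1/2$.

The space $E$ has *type $p$* if, for some $K$ and all finite families $(x_i)$,
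$$\mathbb E\Big\|\sum_i\pm x_i\Big\|\le K\Big(\sum_i\|x_i\|^p\Big)^{1/p},$$
where the signs are independent and uniform. Let $p_E\in[1,2]$ be the supremum of these $p$. The theorem of Maurey and Pisier (1976) states that, for every $n$, the space $E$ contains a subspace that is 2-isomorphic to $\ell_{p_E}^n$.

**Theorem 4.1** (Type bounds the exponent). *Suppose that $p_E>1$, and let $q=p_E/(p_E-1)$. Every $\Lambda$-Lipschitz mirror map on $B$ satisfies*
$$\mathsf N_\omega(\epsilon)\ge\Big(\frac{c}{\Lambda\epsilon}\Big)^{q+2}\qquad\text{for all }0<\epsilon\le c/\Lambda .$$

*Proof.* By the Maurey–Pisier theorem, $B$ contains $\ell_{p_E}^n$-cubes for all $n$. So Theorem 3.1 applies with every $T$. Divide its instances by $10^5\Lambda$. They remain $(1,\omega)$-RWC and now have constant 1. The slope threshold becomes $c_1\Lambda^{-1}(3T)^{-1/q}$, where $c_1=10^{-11}$.

Put $R=c_1/(\Lambda\epsilon)$. If $R\ge2$, take $T=\lfloor R^q/3\rfloor\ge R^q/6$. The threshold is then at least $\epsilon$, and $\epsilon\le1/200$. Therefore
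$$\mathsf N_\omega(\epsilon)\ge T^{1+2/q}/16\ge R^{q+2}/576\ge(R/5)^{q+2}. \qquad ∎$$

Thus a Lipschitz mirror map can have $\mathsf N_\omega(\epsilon)=\epsilon^{-4+o(1)}$ only if $E$ has type $p$ for every $p<2$. If $p_E=1$, the same argument shows that no finite bound is possible for small $\epsilon$.

For the upper bounds we restart SMD in small balls. The argument is a routine combination of an inner convex solver (Davis and Grimmer, 2019), steps confined to a ball (Cutkosky, Mehta and Orabona, 2023), and Ekeland's principle. Let $\psi$ be a mirror map on the unit ball with range at most $\Omega$.

> **Algorithm 1: Restarted SMD**
>
> Input: $x_0$, a radius $r$, and integers $K$ and $I$.
>
> For $k=0,\dots,K-1$:
> 1. Let $X_k=\{y\in X:\|y-x_k\|\le r\}$ and $\psi_k(y)=r^2\psi((y-x_k)/r)$.
> 2. Run $I$ steps of SMD on $X_k$ with mirror map $\psi_k$ and stepsize $r\sqrt{2\Omega/I}/L$, starting at the minimizer of $\psi_k$ on $X_k$.
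> 3. Let $x_{k+1}$ be one of the $I$ query points, chosen uniformly.
>
> Output $x_R$, with $R$ uniform on $\{0,\dots,K-1\}$.

**Theorem 4.2** (Upper bound). *Let $f$ be Lipschitz with $f(x_0)-\min f\le\Delta_0$, and let $1<p\le2$. Suppose that the oracle has second moment at most $L^2$ and that its mean $v(x)$ satisfies*
$$f(y)\ge f(x)+\langle v(x),y-x\rangle-M\|y-x\|^p\qquad(x,y\in X). \tag{4.1}$$
*Set*
$$r=\min\Big\{\delta,\ \frac12\Big(\frac{\epsilon}{24M}\Big)^{\frac1{p-1}}\Big\},\qquad I=\Big\lceil\frac{288\,\Omega L^2}{\epsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{12\Delta_0}{\epsilon r}\Big\rceil .$$
*Then Algorithm 1 makes $KI$ queries and returns a $(\delta,\epsilon)$-nearly stationary point with probability at least $3/4$.*

*Proof.* Condition on $x_k$. Let $y^*$ minimize $f$ on $X_k$, and put $\Gamma_k=f(x_k)-f(y^*)\ge0$. The standard SMD estimate (Nemirovski et al., 2009) for the inner query points $y_t$ is
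$$\frac1I\sum_t\mathbb E\langle v(y_t),y_t-y^*\rangle\le rL\sqrt{2\Omega/I}\le\frac{\epsilon r}{12}.$$
Also $M(2r)^p\le\epsilon r/12$. So (4.1) gives
$$\mathbb E[f(x_{k+1})\mid x_k]\le f(x_k)-\Gamma_k+\epsilon r/6 .$$
Summing over $k$ yields $\mathbb E\Gamma_R\le\epsilon r/4$. Hence $\Gamma_R<\epsilon r$ with probability at least $3/4$.

On that event, let $\hat x$ minimize $f(y)+\epsilon\|y-x_R\|$ over $X_R$. Then $\epsilon\|\hat x-x_R\|\le\Gamma_R<\epsilon r$, so the ball constraint is inactive at $\hat x$. For $y\in X$ near $\hat x$ we therefore have $f(\hat x)-f(y)\le\epsilon\|y-\hat x\|$. ∎

**Corollary 4.1** (The best mirror map).

*(a) Let $E$ be $\ell_p$, $L_p[0,1]$ or the Schatten class $S_p$, with $1<p\le2$. As $\epsilon\to0$, every Lipschitz mirror map has $\mathsf N_\omega(\epsilon)=\Omega(\epsilon^{-2-p/(p-1)})$. The map $\omega=\|x\|^2/(2(p-1))$ attains this order.*

*(b) Let $E$ be an infinite-dimensional Banach lattice of cotype 2 with $p_E>1$. Then*
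$$\inf_\omega\ \limsup_{\epsilon\to0}\frac{\ln\mathsf N_\omega(\epsilon)}{\ln(1/\epsilon)}=2+\frac{p_E}{p_E-1},$$
*where the infimum is over all Lipschitz mirror maps on $B$.*

*Proof.* The lower bounds follow from Theorem 4.1. For the upper bounds, suppose that an equivalent norm has modulus of convexity of power type 2 and modulus of smoothness of power type $p$. A multiple of its square is then a Lipschitz mirror map with $D_\omega(y,x)\le M\|y-x\|^p$ on $B$. So (4.1) holds for every instance. Theorem 4.2 with $\psi=\omega$ and $\delta=\epsilon$ gives $O(\epsilon^{-3-1/(p-1)})$ queries, and $3+\frac1{p-1}=2+\frac p{p-1}$.

In (a) we have $p_E=p$, and the original norm has both properties, with the stated normalization (Ball, Carlen and Lieb, 1994).

In (b), the lattice is 2-concave, and it is $p$-convex for every $1<p<p_E$. Such a lattice has an equivalent norm with both properties (Lindenstrauss and Tzafriri, 1979, Proposition 1.d.8 and Section 1.f). Let $p\uparrow p_E$. ∎

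**Remark 4.1** (Weak convexity in the $\ell_1$ norm). Suppose that (4.1) holds in $\ell_1^n$ with $p=2$ and $M=1/2$. Then $f$ is $(1,\omega)$-RWC for *every* mirror map $\omega$. With $\Omega=O(\log n)$ and $\delta=\epsilon$, Theorem 4.2 needs only $O(\Delta_0L^2\epsilon^{-4}\log n)$ queries for small $\epsilon$.

The polynomial cost in Theorem 3.2 is therefore caused by replacing the squared norm with a Bregman divergence. For the shifted entropy, (4.1) holds with $p=2$ and $M=n$. On the simplex, the best complexity over mirror maps with polylogarithmic $\Lambda$ thus lies between $n^{1/3}$ and $n$, up to logarithmic factors.

## 5 Conclusion

Under relative weak convexity, the dimension-free rate of SMD for Bregman stationarity does not carry over to classical near-stationarity in $\ell_1$ geometry. Neither another first-order method nor another mirror map of moderate Lipschitz constant can restore it. In Banach spaces, the Rademacher type limits the best exponent, and it determines that exponent for the spaces of Corollary 4.1.

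Three questions remain open:

- What is the exact power of $n$ for the best $\ell_1$ mirror map?
- Can a mirror map with a very large Lipschitz constant, not covered by Remark 2.1, define an easier class?
- Is Theorem 4.1 sharp in every Banach space that admits a Lipschitz mirror map?
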